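# THE TRADE-OFF BETWEEN CONVERGENCE RATE AND AGENT OVERSHOOT FOR POLYNOMIAL CONSENSUS METHODS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shi, Ling, Yuan, Wu, and Yin proved that the total squared error of the decentralized ADMM decays like $(1+\delta)^{-k}$. For averaging, their $\delta$ is asymptotic to $\kappa^{-2}$, where $\kappa$ is the graph condition number. A bound on the total error leaves room for the largest error among $L$ agents to grow by a factor of order $\sqrt L$. This paper determines how far $\delta$ can be improved when that factor must be $O(L^t)$, with a constant that may depend on $\kappa$. We consider averaging on regular networks, and all methods whose iterates are polynomials in the averaging matrix with coefficients that depend on the network only through $\kappa$. As $\kappa\to\infty$, the best $\delta$ has order $\kappa^{-\pi/(\pi-\arcsin(1-2t))}$ for $0<t<1/2$, and is asymptotic to $2\pi\kappa^{-2}$ for $t=0$. For the ADMM with a constant penalty, the best order is $\kappa^{-2}$ for every $t<1/2$.

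***Index Terms***— Consensus, alternating direction method of multipliers, lower bounds, acceleration, maximum norm

## 1. INTRODUCTION

In decentralized consensus optimization, $L$ agents communicate with their neighbors in order to solve

$$\min_{\tilde x}\ \sum_{i=1}^L f_i(\tilde x). \tag{1}$$

Shi et al. [1] showed that the alternating direction method of multipliers (ADMM) solves (1) at a linear rate when every $f_i$ is smooth and strongly convex. The total squared error is $O((1+\delta)^{-k})$ with

$$\delta=\frac1{2\kappa_f}\sqrt{\frac1{\kappa_f^2}+\frac4{\kappa_G^2}}-\frac1{2\kappa_f^2}, \tag{2}$$

where $\kappa_f$ and $\kappa_G$ are the condition numbers of the objectives and of the graph. For averaging, $\kappa_f=1$ and $\delta\sim\kappa_G^{-2}$. Chebyshev acceleration reaches the order $\kappa_G^{-1}$, so (2) appears to leave much room for improvement.

These rates describe the sum of the squared errors, whereas an agent acts on its own estimate. A small sum does not prevent the errors of many agents from concentrating at one of them. We call the growth of the largest individual error the *overshoot*, and we ask how much of it an improvement of (2) requires.

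### 1.1. Our Contributions

We study averaging on regular networks with $\kappa_G\le\kappa$, by polynomial methods tuned to $\kappa$ but not to the particular network. Let $\delta(\kappa,t)$ be the best rate compatible with overshoot $O(L^t)$, as defined in Section 2. We prove three results for $\kappa\to\infty$.

First, for fixed $0<t<1/2$,
$$\delta(\kappa,t)=\Theta\big(\kappa^{-\pi/(\pi-\arcsin(1-2t))}\big)$$
(Theorem 1). The exponent moves continuously from $2$ to $1$. For example, overshoot $O(L^{1/4})$ permits the order $\kappa^{-6/5}$ and no better.

Second, $\delta(\kappa,0)\sim2\pi\kappa^{-2}$. With bounded overshoot, the value (2) can therefore be improved by an asymptotic factor of exactly $2\pi$. Under a two-sided spectral bound we obtain a non-asymptotic formula for the best rate (Theorem 2).

Third, the ADMM gains nothing in order from any allowance $t<1/2$. Its best constant penalty gives $\Theta(\kappa^{-2})$, the order found in [1] (Theorem 3).

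### 1.2. Related Work

The rate of the decentralized ADMM and its variants is analyzed further in [2, 3, 4, 5, 6]. Scaman et al. [7] give matching upper and lower complexity bounds for decentralized optimization, with no constraint on the transient.

Closest to our question, Akbari et al. [8] bound the negative load created by second-order diffusion by a quantity proportional to $\sqrt L$. This is an upper bound for one method. Olshevsky and Tsitsiklis [9] exclude acceleration for a class of averaging rules without extra memory, while our methods may use unlimited memory. Servedio, Tan, and Thaler [10] prove trade-offs between the degree of a polynomial and the size of its coefficients, which is the mechanism behind the order $\kappa^{-2}$ at $t=0$. To our knowledge, the trade-off in Theorem 1 and the exact rate in Theorem 2 are new.

Several tools are borrowed. The angle $\arcsin(1-2t)$ comes from the $L^p$ theory of symmetric Markov semigroups [11, 12]. The effect of a corner on polynomial growth goes back to Szegő [13]; see [14] for recent work on acceleration over complex regions. Our first construction is modeled on fractional multistep schemes [15] and is analyzed by the resolvent argument for power boundedness [16]. The second ends with a maximum-norm stability argument from finite differences [17]. We use standard facts of potential theory from [18].

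## 2. CONSENSUS WITH LIMITED OVERSHOOT

We work under three assumptions.

**Assumption 1.** The network is a connected, simple, $d$-regular graph. Its adjacency matrix divided by $d$ is denoted by $P$.

The Laplacian and the signless Laplacian are $L_\mp=d(I\mp P)$. The condition number of [1] thus satisfies $\kappa_G^2=2/(1-\mu_2)$, where $\mu_2$ is the second largest eigenvalue of $P$. For $\kappa\ge2$, let $\mathcal G(\kappa)$ be the class of these networks, of any size and degree, with $\kappa_G\le\kappa$. Equivalently, the nontrivial eigenvalues of $P$ lie in
$$[-1,1-\gamma],\qquad \gamma=2/\kappa^2 .$$
For $0<\sigma<1$, let $\mathcal H(\sigma)$ be the class whose nontrivial eigenvalues lie in $[-\sigma,\sigma]$.

**Assumption 2.** The objectives are $f_i(\tilde x)=\frac m2(\tilde x-y_i)^2$ with $y_i\in\mathbb R$. Every entry of the solution $x^*$ is then the mean of $y$.

**Assumption 3.** The method is *polynomial*: $x^k=p_k(P)y$, where $p_k$ is a real polynomial with $\deg p_k\le k$ and $p_k(1)=1$. The same polynomials are used on the whole class of networks.

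The ADMM of [1] with penalty $c$ is
$$\nabla f(x^{k+1})+\alpha^k+2cd\,x^{k+1}-cL_+x^k=0,\qquad \alpha^{k+1}=\alpha^k+cL_-x^{k+1}.$$
Start it at $x^0=y$, $\alpha^0=0$, and put $a=m/(cd)$. Eliminating $\alpha^k$ shows that each fixed $a>0$ gives a polynomial method:

$$p_0=1,\quad p_1=\frac{a+1+\mu}{a+2},\quad (a+2)p_{k+1}=(a+2+2\mu)p_k-(1+\mu)p_{k-1}. \tag{3}$$

For the penalty recommended in [1], $a$ is a function of $\kappa_G$ alone.

We consider two guarantees, each required for all $y$, all $k$, and all networks in the class:

$$\|x^k-x^*\|_2^2\le C(1+\delta)^{-k}\|x^0-x^*\|_2^2, \tag{4}$$
$$\|x^k-x^*\|_\infty\le CL^t\|x^0-x^*\|_\infty. \tag{5}$$

Here $C$ may depend on the method and the class. Define $\delta(\kappa,t)$ as the supremum of the $\delta$ for which some polynomial method satisfies (4) and (5) on $\mathcal G(\kappa)$.

We use the following consequence of Friedman's theorem [19]. For each $r\ge3$ and all large even $n$, there is a simple $r$-regular graph on $n$ vertices whose nontrivial adjacency eigenvalues have modulus at most $2\sqrt r$. We call such a graph an *expander*.

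**Lemma 1.** Condition (4) holds on $\mathcal G(\kappa)$ if and only if $|p_k(\mu)|^2\le C(1+\delta)^{-k}$ on $[-1,1-\gamma]$. The same is true for $\mathcal H(\sigma)$ and $[-\sigma,\sigma]$. Up to the constant, (5) is equivalent to the operator norm bound $\|p_k(P)\|_\infty\le CL^t$.

*Proof.* By the spectral theorem, the first two claims follow once the eigenvalues occurring in the class are dense in the interval. Let $A_1,A_2$ be adjacency matrices of expanders of degrees $r,s$ on the same vertices. For the graph with adjacency matrix $\begin{pmatrix}A_1&A_2\\A_2&A_1\end{pmatrix}$, the matrix $P$ has eigenvalues $1$ and $(r-s)/(r+s)$. All others have modulus at most $2(\sqrt r+\sqrt s)/(r+s)$. Taking $r,s$ large with a prescribed ratio gives the density.

The last claim follows from $p_k(P)x^*=x^*$ and $\|x^*\|_\infty\le\|y\|_\infty$. $\square$

**Remark 1.** Condition (4) implies (5) with $t=1/2$. Only $t<1/2$ is an additional requirement.

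**Remark 2.** Averaging is a special case of the problems in [1]. Our impossibility results therefore apply to every algorithm for (1) that satisfies Assumption 3 on these instances. They do not cover nonlinear rules, or coefficients that use further information about the network, such as $L$. Our constructions are for averaging only.

## 3. CONVERGENCE RATE UNDER POWER-LAW OVERSHOOT

Fix $0<t<1/2$ and put
$$\beta=1-2t,\qquad \varphi=\arcsin\beta,\qquad \nu=2-2\varphi/\pi\in(1,2).$$
Although $P$ has a real spectrum, we will show that (5) forces the $p_k$ to be bounded on a complex region with a corner near $1$. The angle of this corner determines the best rate.

Call $\varepsilon>0$ *admissible* if $e^{2\varepsilon\ell}$ is an integer for some integer $\ell\ge1$. Admissible numbers are dense in $(0,\infty)$. The hard networks consist of layers that grow by a factor close to $e^{2\varepsilon}$.

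**Lemma 2.** Let $\kappa\ge6$, let $\varepsilon\ge12/\kappa$ be admissible, and put $q=e^{2\varepsilon}$. There are numbers $q_0,q_1,\dots$, with $\sup_j|q_j-q|$ as small as desired, and a constant $C$ with the following property. For each $K\ge1$, some network in $\mathcal G(\kappa)$ with $L\le Cq^K$ has layers $V_0,\dots,V_K$ such that $P$ acts on layerwise constant vectors by

$$(Jv)_j=\frac{v_{j-1}+q_jv_{j+1}}{1+q_j},\qquad v_{-1}:=v_0,\quad v_{K+1}:=v_K. \tag{6}$$

*Proof.* Choose rationals $q_0,\dots,q_{\ell-1}\ge e^\varepsilon$ near $q$ whose product is the integer $q^\ell$, and extend them periodically. Put $s_{-1}=1$ and $s_j=q_0\cdots q_j$. The $s_j$ have a common denominator, and $s_j=O(q^j)$.

Choose an integer $d\ge32$ such that all $d_j^-=d/(1+q_j)$ are integers, and put $d_j^+=d-d_j^-\ge d/2$. Choose a large $n>d$ such that all $ns_j$ are even integers. Give $V_j$ exactly $n_j=n(s_{j-1}+s_j)$ vertices, so that $L=O(q^K)$ and
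$$n_jd_j^+=nds_j=n_{j+1}d_{j+1}^- .$$

For $j<K$, join vertex $i$ of $V_j$ to the vertices $id_j^+,\dots,(i+1)d_j^+-1$ of $V_{j+1}$, numbered modulo $n_{j+1}$. This bipartite graph is simple and has degrees $d_j^+$ and $d_{j+1}^-$. Place any $d_0^-$-regular graph inside $V_0$, and a $d_K^+$-regular expander inside $V_K$. The result is $d$-regular and satisfies (6).

To bound $\mu_2$, take a vector $x$ with mean zero on $V_K$, and let $X_j$ be its Euclidean norm on $V_j$. Let $\mathcal E_j$ be the sum of its squared differences over the edges between $V_j$ and $V_{j+1}$, or over the edges inside $V_K$ when $j=K$. The expander gives $X_K\le\sqrt{4\mathcal E_K/d}$. For $j<K$, the triangle inequality for root mean squares over these edges gives
$$\frac{X_j}{\sqrt{n_j}}\le\frac{X_{j+1}}{\sqrt{n_{j+1}}}+\sqrt{\frac{\mathcal E_j}{nds_j}},\qquad\text{so}\qquad X_j\le e^{-\varepsilon/2}X_{j+1}+\sqrt{2\mathcal E_j/d}.$$
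Taking the Euclidean norm over $j$ yields
$$(1-e^{-\varepsilon/2})^2\|x\|_2^2\le4\,x^T(I-P)x .$$
Every vector differs from such an $x$ by a constant, and subtracting the global mean can only decrease the norm. Hence $1-\mu_2\ge(1-e^{-\varepsilon/2})^2/4\ge9/(4\kappa^2)>\gamma$. $\square$

For $r>0$, define the ellipse
$$\Gamma_\varepsilon(r)=\{\cosh(r+i\theta)/\cosh\varepsilon:\ \theta\in\mathbb R\}.$$

**Lemma 3.** Let $\kappa,\varepsilon$ be as in Lemma 2, and suppose that (5) holds on $\mathcal G(\kappa)$. If $0<r<\beta\varepsilon$, then the $p_k$ are uniformly bounded on and inside $\Gamma_\varepsilon(r)$.

*Proof.* Since $\varepsilon-r>2t\varepsilon$, we can choose $r_1<\varepsilon$, $\lambda>1$, and $\eta>0$ such that

$$r_1-r>2t\varepsilon\lambda,\qquad \lambda(r/2-\eta)>r/2. \tag{7}$$

We use Lemma 2 with the $q_j$ sufficiently close to $q$. Constants in this proof are independent of $k$ and $K$.

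Write the characteristic polynomial of $J$ as $(\mu-1)\psi(\mu)$, and write $p_k=1+(\mu-1)g$. Let $g_K$ be the remainder of $g$ modulo $\psi$, and put $N=\max_{\Gamma_\varepsilon(r)}|g|$. We bound $g_K$ on a larger ellipse and $g-g_K$ on a smaller one.

*The larger ellipse.* For $\mu\in\Gamma_\varepsilon(r_1)$, define $v_0,\dots,v_K$ by
$$v_{-1}=v_0=1,\qquad v_{j-1}+q_jv_{j+1}=(1+q_j)\mu v_j\quad(0\le j<K).$$
If $q_j\equiv q$, the transfer matrix of this recurrence has eigenvalues $e^{-\varepsilon\pm(r_1+i\theta)}$, which are distinct and of modulus less than $1$. Some fixed power of it therefore has norm at most $1/4$ on the whole ellipse. For $q_j$ close to $q$, every product of that many transfer matrices has norm at most $1/2$. Thus $|v_j|\le C$.

The vector $(J-\mu)v$ is supported at the index $K$, so $(J^iv)_0=\mu^i$ for $i\le K$. The polynomial $1+(\mu-1)g_K$ has degree at most $K$ and agrees with $p_k$ at the matrix $J$. Consequently
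$$1+(\mu-1)g_K(\mu)=(p_k(J)v)_0 .$$
Since $\|p_k(J)\|_\infty\le\|p_k(P)\|_\infty\le CL^t$ and $1\notin\Gamma_\varepsilon(r_1)$,

$$|g_K|\le Ce^{2t\varepsilon K}\quad\text{on }\Gamma_\varepsilon(r_1). \tag{8}$$

*The smaller ellipse.* If $q_j\equiv q$, then $J$ acts on the differences $v_{j+1}-v_j$ as a $K\times K$ tridiagonal Toeplitz matrix with zero diagonal and off-diagonal entries $1/(1+q)$ and $q/(1+q)$. The zeros of $\psi$ are then $\cos(\pi i/(K+1))/\cosh\varepsilon$ for $1\le i\le K$. Hence $\psi(\cosh w/\cosh\varepsilon)$ is proportional to $\sinh((K+1)w)/\sinh w$.

In general, $J$ is similar to a symmetric tridiagonal matrix whose entries depend continuously on neighboring $q_j$. By Weyl's inequality, the zeros of $\psi$ move by $O(\sup_j|q_j-q|)$, uniformly in $K$. For $q_j$ close enough to $q$, it follows that
$$|\psi(\mu)/\psi(\xi)|\le Ce^{-(r/2-\eta)K}\qquad\text{for }\mu\in\Gamma_\varepsilon(r/2),\ \xi\in\Gamma_\varepsilon(r).$$
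Hermite's interpolation formula
$$g(\mu)-g_K(\mu)=\frac1{2\pi i}\oint_{\Gamma_\varepsilon(r)}\frac{\psi(\mu)\,g(\xi)}{\psi(\xi)(\xi-\mu)}\,d\xi$$
now gives

$$|g-g_K|\le CNe^{-(r/2-\eta)K}\quad\text{on }\Gamma_\varepsilon(r/2). \tag{9}$$

*Combining the bounds.* Expand $g=\sum_jc_jT_j(\mu\cosh\varepsilon)$ in Chebyshev polynomials. On $\Gamma_\varepsilon(u)$, the $j$th basis function has modulus at most $e^{uj}$. The $j$th coefficient of any polynomial has modulus at most $2e^{-uj}$ times the maximum modulus of that polynomial on $\Gamma_\varepsilon(u)$. By (8) and (9), for every $K\ge1$,
$$|c_j|e^{rj}\le Ce^{2t\varepsilon K-(r_1-r)j}+CNe^{rj/2-(r/2-\eta)K}.$$
Use a different network for each coefficient, with $K=\lceil\lambda j\rceil+K_0$. By (7), both terms are summable over $j$, and
$$N\le C'e^{2t\varepsilon K_0}+C'Ne^{-(r/2-\eta)K_0},$$
where $C'$ is independent of $K_0$. Choose $K_0$ so that the last term is at most $N/2$. This bounds $N$ independently of $k$, and the maximum principle finishes the proof. $\square$

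Let $\Lambda$ be the closed lens
$$\Lambda=\Big\{\mu\ne\pm1:\ \Big|\arg\frac{1-\mu}{1+\mu}\Big|\le\varphi\Big\}\cup\{\pm1\}.$$
It is convex, lies in the unit disk, and is symmetric about both axes.

**Lemma 4.** There is a constant $C_t$, depending only on $t$, such that the following holds for all large $\kappa$. If (5) holds on $\mathcal G(\kappa)$, then the $p_k$ are uniformly bounded on $h\Lambda$, where $h=1-C_t/\kappa^2$.

*Proof.* Put $A=\sinh((1-\beta)\varepsilon)$ and $B=\sinh((1+\beta)\varepsilon)$, and let $\varepsilon_1$ solve $AB=1$. For $0<\varepsilon\le\varepsilon_1$, define
$$\theta=\arcsin\sqrt{AB},\qquad w=\beta\varepsilon+i\theta,\qquad \mu_\varepsilon=\frac{\cosh w}{\cosh\varepsilon}\in\Gamma_\varepsilon(\beta\varepsilon).$$
We have
$$\frac{1-\mu_\varepsilon}{1+\mu_\varepsilon}=\tanh\frac{\varepsilon+w}2\,\tanh\frac{\varepsilon-w}2,\qquad \tanh\frac{u+i\theta}2=\frac{\sinh u+i\sin\theta}{\cosh u+\cos\theta}.$$
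The argument of the first expression therefore has modulus $\arctan\sqrt{B/A}-\arctan\sqrt{A/B}$. The sine of this angle is
$$\frac{B-A}{B+A}=\frac{\tanh\beta\varepsilon}{\tanh\varepsilon}\ge\beta .$$
Hence $\mu_\varepsilon$ is not interior to $\Lambda$. Moreover, $\operatorname{Re}\mu_\varepsilon$ moves continuously from $1$ to $0$, and $1-\operatorname{Re}\mu_\varepsilon\le C_1\varepsilon^2$ with $C_1$ depending only on $t$.

Take $C_t=13^2C_1$ and let $\mu\in h\Lambda$. Choose $\varepsilon$ with $\operatorname{Re}\mu_\varepsilon=|\operatorname{Re}\mu|\le h$. Then $\varepsilon\ge13/\kappa$. Since $\mu$ is interior to $\Lambda$, we have $|\operatorname{Im}\mu|<\operatorname{Im}\mu_\varepsilon$, so $\mu$ lies strictly inside $\Gamma_\varepsilon(\beta\varepsilon)$. It then also lies strictly inside some $\Gamma_{\varepsilon'}(r)$ with $\varepsilon'\ge12/\kappa$ admissible and $r<\beta\varepsilon'$. The interiors of finitely many such ellipses cover the compact set $h\Lambda$, and Lemma 3 applies to each. $\square$

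**Theorem 1.** Under Assumptions 1–3, for each $0<t<1/2$,
$$\delta(\kappa,t)=\Theta\big(\kappa^{-\pi/(\pi-\arcsin(1-2t))}\big)\qquad(\kappa\to\infty),$$
with implied constants depending only on $t$.

*Proof.* The claimed order is $\gamma^{1/\nu}$.

*No method is faster.* Suppose that (4) and (5) hold on $\mathcal G(\kappa)$. The function
$$\Phi(\mu)=\frac{1+u}{1-u},\qquad u=\Big(\frac{\mu-1}{\mu+1}\Big)^{1/\nu},$$
maps the exterior of $\Lambda$ conformally onto the exterior of the unit disk and fixes $\infty$. By Lemma 4 and the maximum principle, $|p_k(\mu)|\le C|\Phi(\mu/h)|^k$ outside $h\Lambda$.

On the disk $|\mu-1|\le2\gamma$ we have $|\mu/h-1|=O(\gamma)$. For large $\kappa$, it follows that on this disk
$$\log|p_k(\mu)|\le O(1)+C_2k\gamma^{1/\nu},$$
where $C_2$ depends only on $t$ and $O(1)$ is bounded in $k$. On the segment $[1-2\gamma,1-\gamma]$, Lemma 1 gives $\log|p_k|\le O(1)-\frac k2\log(1+\delta)$.

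In the disk slit along this segment, the harmonic measure of the segment seen from the center is an absolute constant $\omega_0>0$. Since $\log|p_k|$ is subharmonic,
$$0=\log|p_k(1)|\le O(1)+k\Big(C_2\gamma^{1/\nu}-\frac{\omega_0}2\log(1+\delta)\Big).$$
Letting $k\to\infty$ gives $\delta=O(\gamma^{1/\nu})$.

*A matching method.* Choose $0<\rho\le1/4$ with $2\rho^2\le\varphi/3$. Put
$$\chi=\rho^2/24,\qquad \eta=\sin(\varphi/3),\qquad \tau=(\chi\gamma/4)^{1/\nu}\le\rho/2 .$$
With $w=1-z$ and the principal power, define the method by

$$F(z,\mu)=\sum_{k\ge0}p_k(\mu)z^k=\frac{\Psi(z)/w}{\Psi(z)+\chi(1-\mu)},\qquad \Psi(z)=\frac{w(w+\tau)^{\nu-1}}{1-w^2}. \tag{10}$$

The function $\Psi$ is analytic in $|z|<1+\tau$, except for a simple pole at $0$. Expanding $F=w^{-1}(1+\chi(1-\mu)/\Psi)^{-1}$ shows that Assumption 3 holds.

*Its rate.* Let $0<|z|\le1+\eta\tau$, so that $\operatorname{Re}w\ge-\eta\tau$. There are three cases.

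- If $|w|\ge\rho$, then $|w+\tau|\ge\rho/2$ and $|1-w^2|=|z||2-z|<4$. Hence $|\Psi|\ge3\chi$.
- If $\tau\le|w|\le\rho$, then $|\arg\Psi|\le(\pi/2+\varphi/3)+(\nu-1)\pi/2+2\rho^2<\pi$.
- If $|w|\le\tau$, then $|\Psi|\le3\tau^\nu<\chi\gamma$.

In every case $\Psi\notin[-2\chi,-\chi\gamma]$. So $F$ is analytic on $|z|\le1+\eta\tau$ and bounded there, uniformly for $\mu\in[-1,1-\gamma]$. Cauchy's estimate gives (4) with $1+\delta=(1+\eta\tau)^2$, which has the required order.

*Its overshoot.* Put $b=1/t$, and let $S$ be the closed convex sector $\{\xi:|\arg\xi|\le\varphi,\ |\xi|\le2\}$. We first show that

$$\|(\xi I-(I-P))^{-1}\|_b\le1/\operatorname{dist}(\xi,S)\qquad(\xi\notin S). \tag{11}$$

This is the sector estimate of [11], and we include its short proof. For $x\in\mathbb C^L$ with $\|x\|_b=1$, let
$$\zeta=\sum_{i,j}P_{ij}x_j\bar x_i|x_i|^{b-2}.$$
Hölder's inequality gives $|\zeta|\le1$. Group the terms by edges, with weights $(|x_i|^b+|x_j|^b)/d$. This writes $\zeta$ as a convex combination of $0$ and of points $\cosh(\beta\varepsilon+i\theta)/\cosh\varepsilon$, where $e^{2\varepsilon}=|x_i/x_j|^b\ge1$. By Cauchy–Schwarz and $\sinh\beta\varepsilon\le\beta\sinh\varepsilon$, each such point $\mu$ satisfies
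$$\beta\operatorname{Re}\mu+\sqrt{1-\beta^2}\,|\operatorname{Im}\mu|\le\frac{\sqrt{\beta^2+\sinh^2\beta\varepsilon}}{\cosh\varepsilon}\le\beta .$$
Hence $1-\zeta\in S$. Hölder's inequality also gives $\|(\xi I-(I-P))x\|_b\ge|\xi-(1-\zeta)|$, which proves (11).

Now let $0<|z|\le1$ and $z\ne1$. Then $\operatorname{Re}w\ge|w|^2/2$, so $|\arg(w+\tau)|\le|\arg w|\le(\pi-|w|)/2$. If $|w|\le\rho$, this gives
$$|\arg\Psi|\le\nu(\pi-|w|)/2+2|w|^2<\pi-\varphi .$$
If $|w|\ge\rho$, then $|\Psi|\ge3\chi$. In both cases $-\Psi\notin\chi S$.

As $w\to0$, $|\Psi|$ is comparable to $|w|$ and $|\arg\Psi|\le\pi/2+o(1)$, while $\pi/2<\pi-\varphi$. Together with compactness, this gives
$$\operatorname{dist}(-\Psi(z),\chi S)\ge|w|/C\qquad(1/2\le|z|\le1).$$
Thus $F(z,P)$ is analytic in $|z|<1$. By (10) and (11), $\|\partial_zF(z,P)\|_b\le C/|1-z|^2$ for $1/2\le|z|<1$, with $C$ independent of the network. For $k\ge1$, Cauchy's formula on the circle of radius $r=k/(k+1)$ yields
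$$k\|p_k(P)\|_b\le Cr^{-k}\oint\frac{|dz|}{|1-z|^2}=Cr^{-k}\frac{2\pi r}{1-r^2}\le C'k .$$
Finally, $\|v\|_\infty\le\|v\|_b\le L^t\|v\|_\infty$ gives (5). $\square$

## 4. CONVERGENCE RATE UNDER BOUNDED OVERSHOOT

At $t=0$ the constant in the rate can also be determined. Define
$$R(\sigma)=(1-\sigma^2)\int_\sigma^1\frac{d\mu}{\sqrt{(\mu^2-\sigma^2)(1-\sigma^2\mu^2)}} .$$

We use the graphs of Lubotzky, Phillips, and Sarnak [20]. If $d-1$ is a prime congruent to $1$ modulo $4$, there are arbitrarily large $d$-regular graphs with girth at least $\frac23\log_{d-1}L$ for which all eigenvalues of $P$, except a simple eigenvalue $1$, have modulus at most $2\sqrt{d-1}/d$.

**Theorem 2.** Let Assumptions 1–3 hold, and let $0<\sigma<1$.

(i) If a method satisfies (4) on $\mathcal H(\sigma)$ with $\delta>e^{2R(\sigma)}-1$, then it violates (5) on $\mathcal H(\sigma)$ for some $t>0$.

(ii) If $0<\delta<e^{2R(\sigma)}-1$, then some method satisfies (4), and (5) with $t=0$, on $\mathcal H(\sigma)$.

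(iii) As $\kappa\to\infty$, $\kappa^2\,\delta(\kappa,0)\to2\pi$.

*Proof.* On $\{|\mu|<1/\sigma\}\setminus[-\sigma,\sigma]$, define with principal roots
$$H(\mu)=\frac{1-\sigma^2}{\mu\sqrt{1-\sigma^2/\mu^2}\sqrt{1-\sigma^2\mu^2}} .$$
The form $H\,d\mu$ is purely imaginary along the unit circle and along both sides of the slit $[-\sigma,\sigma]$. So $V(\mu)=\operatorname{Re}\int_1^\mu H$ is single-valued and harmonic in the slit unit disk. Its boundary values are $0$ on the circle and $-R$ on the slit, where $R=R(\sigma)$. Its radial derivative on the circle is
$$D(\theta)=\frac{1-\sigma^2}{|1-\sigma^2e^{2i\theta}|}\le1,\qquad D(\theta)=1-O(\theta^2).$$
Extend $V$ by $V(\mu)=\log|\mu|$ for $|\mu|>1$. On both sides of the circle,

$$V(\mu)=\operatorname{Re}(\mu-1)+O(|\mu-1|^2)\qquad(\mu\to1). \tag{12}$$

*(i)* Write $\frac12\log(1+\delta)=\lambda R$ with $\lambda>1$, and let $M_k=\max_{|\mu|=1}|p_k|\ge1$. By Lemma 1 and the maximum principle,
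$$\log|p_k(\mu)|\le\log(CM_k)+\begin{cases}\lambda kV(\mu),&|\mu|\le1,\\ kV(\mu),&|\mu|>1.\end{cases}$$
Average this over a small circle $|\mu-1|=r$. Subharmonicity and (12) give
$$0\le\log(CM_k)+k\big((1-\lambda)r/\pi+O(r^2)\big).$$
Hence $M_k\ge e^{2\eta k}/C$ for some $\eta>0$.

Choose a degree $d$ as in [20] so large that the graphs lie in $\mathcal H(\sigma)$ and $1-2/d\ge e^{-\eta}$. The ellipse
$$\{((d-1)\zeta+\zeta^{-1})/d:\ |\zeta|=1\}$$
encloses the disk of radius $1-2/d$. Since $\deg p_k\le k$, the maximum of $|p_k|$ on that disk is at least $(1-2/d)^kM_k$. Thus some point $\mu$ of the ellipse, with parameter $\zeta$, has $|p_k(\mu)|\ge e^{\eta k}/C$.

Take one of these graphs with $L$ large, and let $k=\lfloor\frac14\log_{d-1}L\rfloor$. The ball of radius $k$ around a vertex $o$ is a tree. Fix a leaf $o'$ of this tree. Put $v_i=\zeta^{\operatorname{dist}(i,o')}$ on the ball, with distances measured in the tree, and $v_i=0$ elsewhere. Then $Pv=\mu v$ at all vertices within distance $k-1$ of $o$, so $(p_k(P)v)_o=p_k(\mu)v_o$.

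A real matrix has the same $\infty$-norm over $\mathbb R$ and over $\mathbb C$. Therefore $\|p_k(P)\|_\infty\ge e^{\eta k}/C$, which grows as a positive power of $L$.

*(ii)* The function $V$ is subharmonic on $\mathbb C$: it attains its minimum on the slit, and its radial derivative jumps upward across the circle. Since $V=\log|\mu|$ near infinity, the Riesz representation gives
$$V(\mu)=\int\log|\mu-\zeta|\,d\omega(\zeta)$$
for a probability measure $\omega$ on the slit and the circle. This measure is invariant under conjugation. Its density on the circle is $(1-D(\theta))/2\pi=O(\theta^2)$.

We first modify $\omega$ so that its potential has a strict maximum on the circle at $1$. Fix $0<\eta<R/2$. Obtain $\omega'$ by deleting the part of $\omega$ on the arc $|\theta|<s$ and adding mass $\eta$ at $-1$. Its total mass $M$ is at most $1+\eta$. Let
$$U(\mu)=\int\log\Big|\frac{\mu-\zeta}{1-\zeta}\Big|\,d\omega'(\zeta).$$

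Consider $\mu=e^{i\theta}$ with $u=|\sin(\theta/2)|>0$. A pair $\zeta=e^{\pm i\vartheta}$ contributes $\log|1-u^2/v^2|$ to the integrand, where $v=\sin(\vartheta/2)$. Deleting the arc therefore raises the normalized potential by at most
$$C\int_0^sv^2\log^+\frac1{|1-u^2/v^2|}\,dv=Cu^3\int_0^{s/u}v^2\log^+\frac1{|1-v^{-2}|}\,dv\le C'su^2 .$$
The last step holds because the second integrand vanishes for $v<1/\sqrt2$, is locally integrable, and tends to $1$ at infinity. The added mass contributes $\frac\eta2\log(1-u^2)\le-\eta u^2/2$.

On the slit, the effect of the deletion tends to zero uniformly as $s\to0$, and the added mass contributes a negative amount. For small $s$, we conclude that

$$U(e^{i\theta})\le-\tfrac\eta4\sin^2(\theta/2),\qquad U\le-R+\eta\ \text{ on }[-\sigma,\sigma]. \tag{13}$$

Next we discretize $\omega'$. For even $n$, choose conjugation-invariant multisets $\{\zeta_1,\dots,\zeta_n\}$ in its support whose empirical measures converge weakly to $\omega'/M$. Put
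$$Q_n(\mu)=\prod_{j=1}^n\frac{\mu-\zeta_j}{1-\zeta_j},\qquad U_n=\frac Mn\log|Q_n| .$$
Near $1$, $U_n\to U$ with all derivatives, because the support avoids $1$. The functions $\theta\mapsto U_n(e^{i\theta})$ are even and vanish at $0$. By (13), their second derivatives are uniformly negative near $0$ for large $n$. On every compact set, the principle of descent [18] gives $\limsup_n\max U_n\le\max U$.

Thus for one large $n$, the real polynomial $Q=Q_n$ satisfies $Q(1)=1$ and, for some $c_0>0$,

$$|Q(e^{i\theta})|\le e^{-c_0\theta^2}\quad(|\theta|\le\pi),\qquad \max_{[-\sigma,\sigma]}|Q|\le e^{-n(R-2\eta)/(1+\eta)}. \tag{14}$$

Take $p_k=Q^{\lfloor k/n\rfloor}$. For small enough $\eta$, (14) gives (4).

It remains to bound the overshoot, which we do as in [17]. Write $Q^j=\sum_lc_l\mu^l$ for $j\ge1$, and put $g=Q'(1)$. The function $G(\theta)=Q(e^{i\theta})e^{-ig\theta}$ satisfies $|G'(\theta)|\le C|\theta|$. By Parseval's identity and (14),
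$$\sum_l\big(j+(l-jg)^2\big)c_l^2=\frac1{2\pi}\int_{-\pi}^{\pi}\big(j|G^j|^2+|(G^j)'|^2\big)\,d\theta\le C\sqrt j .$$
Also $\sum_l(j+(l-jg)^2)^{-1}\le C/\sqrt j$. Cauchy–Schwarz gives $\sum_l|c_l|\le C$, uniformly in $j$. Hence $\|p_k(P)\|_\infty\le C$ for every stochastic matrix $P$.

*(iii)* Since $\mathcal H(1-\gamma)\subset\mathcal G(\kappa)$, part (i) bounds $\delta(\kappa,0)$ from above. For a network in $\mathcal G(\kappa)$, the symmetric stochastic matrix $(\kappa^2P+I)/(\kappa^2+1)$ has nontrivial eigenvalues of modulus at most $\sigma'=1-2/(\kappa^2+1)$. Applying the polynomials of part (ii) to this matrix gives
$$e^{2R(\sigma')}-1\le\delta(\kappa,0)\le e^{2R(1-\gamma)}-1 .$$
The substitution $\mu=1-(1-\sigma)u$ shows that, as $\sigma\to1$,
$$\frac{R(\sigma)}{1-\sigma}=\int_0^1\frac{(1+\sigma)\,du}{\sqrt{(1-u)(1+\sigma u)(\mu+\sigma)(1+\sigma\mu)}}\longrightarrow\int_0^1\frac{du}{\sqrt{1-u^2}}=\frac\pi2 .$$
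Both bounds are therefore asymptotic to $2\pi/\kappa^2$. $\square$

**Remark 3.** On $\mathcal H(\sigma)$, repeated neighbor averaging $x^k=P^ky$ has $\delta\sim2(1-\sigma)$ as $\sigma\to1$. The best polynomial methods with bounded overshoot are faster by the asymptotic factor $\pi/2$, however much memory they use.

## 5. TUNING OF THE ADMM

Define $\delta_{\rm ADMM}(\kappa,t)$ in the same way as $\delta(\kappa,t)$, but with the supremum restricted to the methods (3). The parameter $a>0$ may depend on $\kappa$ and $t$.

**Theorem 3.** Under Assumptions 1 and 2, for each $0\le t<1/2$, $\delta_{\rm ADMM}(\kappa,t)=\Theta(\kappa^{-2})$ as $\kappa\to\infty$.

*Proof.* By (3),

$$\sum_{k\ge0}p_k(\mu)z^{-k-1}=\frac{(a+2)z-1-\mu}{\Delta(z)},\qquad \Delta(z)=(a+2)z^2-(a+2+2\mu)z+1+\mu. \tag{15}$$

For $a=2$, the fraction equals
$$\frac1{2z-1}+\frac{2z}{(2z-1)(2z-1-\mu)} .$$
Its expansion in $1/z$ and $\mu$ has nonnegative coefficients, so $\|p_k(P)\|_\infty=p_k(1)=1$. The same expansion gives $|p_k|\le C(1-\kappa^{-2})^k$ on $[-1,1-\gamma]$. Thus $\delta_{\rm ADMM}(\kappa,0)\ge2/\kappa^2$.

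For the upper bound we may assume $t>0$. If $\mu\ne\pm1$, the numerator and denominator in (15) have no common zero. Then $\limsup_k|p_k(\mu)|^{1/k}$ is the largest modulus of a zero of $\Delta$.

For $a=0$, the zeros are $(1+\mu\pm\sqrt{\mu^2-1})/2$. At $\mu_0=1-se^{i\varphi/2}$ they equal
$$1\pm i\sqrt{s/2}\,e^{i\varphi/4}+O(s).$$
Fix $s>0$ so small that $\mu_0$ is interior to $\Lambda$ and one zero has modulus greater than $1$. By continuity, such a zero exists for all $a\le a_0$, where $a_0>0$ depends only on $t$. For these $a$, the sequence $p_k(\mu_0)$ is unbounded. Since $\mu_0\in h\Lambda$ for large $\kappa$, Lemma 4 shows that (5) forces $a>a_0$.

At $\mu=1-\gamma$, the zeros $z_1,z_2$ of $\Delta$ satisfy
$$\frac1{1-z_1}+\frac1{1-z_2}=\frac{\Delta'(1)}{\Delta(1)}=\frac{a+2\gamma}{\gamma}>\frac{a_0}\gamma .$$
One of them is therefore within $2\gamma/a_0$ of $1$. Lemma 1 gives $(1+\delta)^{-1/2}\ge1-2\gamma/a_0$, so $\delta=O(\kappa^{-2})$. $\square$

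The penalty $c=m/(2d)$ thus keeps every estimate within the range of the data, needs no spectral information, and attains the best order available to the ADMM for any $t<1/2$. To turn an allowance $0<t<1/2$ into a better order, a different polynomial method such as (10) is needed.
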